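\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Minimal Depth and Heads for In-Context Polynomial Regression:\\ Attention as Integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers can fit nonlinear functions from examples in their prompt. Hsu, Shen, Liao and Lai recently constructed a transformer that does so for polynomials of degree $d$ from $n$ examples, using $O(\log d)$ blocks of ReLU attention with $O(dn)$ heads. We determine how far this architecture can be reduced when one set of weights must serve every context length. Two attention layers with $O(d)$ heads attain the same $O(1/n)$ risk for every degree and every nondegenerate input distribution. This depth is optimal: no single block, of any width, is consistent for cubics with truncated Gaussian inputs. For uniform inputs, one attention layer suffices, and it computes no polynomial features. Among layers that ignore position, the least number of heads lies between $3d-3$ and $3d+3$ for $d\ge6$; the lower bound comes from the Cayley--Bacharach property of plane point sets. Even with weights tuned to $n$, the best risk of such a layer with $3\le H\le(d-4)/3$ heads is $n^{-1+\Theta(1/H)}$.
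\end{abstract}

\section{Introduction}

A pre-trained transformer can predict the value of a new function from input--output pairs placed in its prompt. This is called \emph{in-context learning} (ICL), and regression has become its standard theoretical test case \citep{Garg,Bai}. For nonlinear functions, the usual explanation has two stages: early layers compute features of each input, and later attention layers solve a linear problem in those features \citep{Kim,Sun,Ching}.

Hsu, Shen, Liao and Lai \citep{Hsu} showed that ReLU attention can carry out the first stage. For polynomials of degree $d$ and context length $n$, their network has $O(\log d)$ blocks, $O(dn)$ heads per block and weights of order $n^2$. It computes the monomials exactly and has risk $O(1/n)$. They expect that far fewer heads are needed, and they note that practical models use the same weights on prompts of different lengths.

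We ask how many layers and heads are needed under this last requirement. Our starting point is that attention with fixed weights averages over a long context, and so computes an integral. Integrating over positions gives division, and two rounds of division give polynomials of any degree. Integrating over the inputs can reproduce a polynomial without forming its features. In the other direction, a consistent network must satisfy an exact integral identity, which is rigid enough to give sharp lower bounds.

Our contributions are the following.
\begin{enumerate}[topsep=2pt,itemsep=2pt]
\item We construct a two-layer attention-only network, with size and weights independent of $n$, that attains the approximation rate of \citep{Hsu} for polynomials and splines of any degree (Theorem~\ref{thm:two}). We prove that one block cannot do so in general, even with positional encoding and a feedforward network (Theorem~\ref{thm:one}).
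\item For uniform inputs, the setting of the experiments in \citep{Hsu}, we construct a single attention layer with $3d+3$ heads and risk $O(d^2/n)$. We prove that a layer that ignores position needs $3d-3$ heads to be consistent (Theorem~\ref{thm:heads}).
\item We show that for such layers the rate $1/n$ requires $\Omega(d)$ heads even when the weights are unbounded and depend on $n$. Below that threshold, the exponent of the best risk falls short of $1$ by $\Theta(1/H)$, where $H$ is the number of heads (Theorem~\ref{thm:rate}).
\end{enumerate}

\subsection{Related Works}
Our model and tasks are those of \citep{Hsu}. Other constructions obtain features from feedforward networks. Kim et al.\ \citep{Kim} place a deep network before linear attention. Sun et al.\ \citep{Sun} use gated layers, and prove that linear attention alone cannot beat linear predictors. Ching et al.\ \citep{Ching} implement local polynomial regression with $\Theta(\log n)$ blocks. Kernel smoothers are implemented by wide networks of several blocks in \citep{Shen25,Shen26}. For linear tasks, He et al.\ \citep{He} show that two softmax heads of opposite sign turn a kernel smoother into a parametric predictor. To our knowledge, no earlier construction for polynomial tasks has depth independent of $d$ together with size and weights independent of $n$, and no matching lower bounds on depth or heads were known.

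Several of our tools are classical. Computing powers through partial fractions is due to Kung \citep{Kung}. Tokens serve as interpolation nodes for softmax attention in \citep{Hu}. Combining bandwidths to cancel bias is Richardson extrapolation, used for kernel estimators in \citep{Schucany,Rice}, and the need for sign changes in high-order kernels appears in \citep{Gasser}. The geometric input to Theorem~\ref{thm:heads} is a lemma of Lopez and Pirola \citep{LP}.

\textbf{Notation.} We write $t_+=\max(t,0)$ and $X=[-1,1]$, and $\|\cdot\|_\infty$ is the supremum norm on $X$. The space of polynomials of degree at most $d$ is $\Pi_d$. Positive constants $c,C$ may change from line to line and never depend on $n$.

\section{Problem Setup}

\subsection{In-Context Regression}
A task $f\sim\D_F$ and inputs $x_1,\dots,x_n,x\sim\D_X$ on $X$ are drawn independently. A network $G$ receives the pairs $(x_i,y_i)$, where $y_i=f(x_i)$, and the query $x$. Its risk is $\RR_n(G)=\E|G-f(x)|^2$.

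Fix $d\ge1$ and knots $-1=t_0<\dots<t_m=1$. Let $S$ be the space of $C^{d-1}$ splines of degree $d$ with these knots. It has dimension $d+m$, and $S=\Pi_d$ when $m=1$. The upper bounds use the following two assumptions, which are implied by those of \citep{Hsu}.

\begin{assumption}[Approximability]\label{ass:approx}
Every task satisfies $\|f\|_\infty\le R_F$ and $\min_{p\in S}\|f-p\|_\infty\le\delta$.
\end{assumption}

\begin{assumption}[Nondegenerate Inputs]\label{ass:inputs}
No nonzero element of $S$ vanishes $\D_X$-almost everywhere. Equivalently, the feature covariance matrix $\Sigma$ is invertible.
\end{assumption}

The lower bounds need the tasks to vary in every direction. The next assumption holds for the random Legendre expansions used in the experiments of \citep{Hsu}.

\begin{assumption}[Diverse Tasks]\label{ass:tasks}
$\D_F$ is supported on a bounded subset of $S$, and has a density bounded below by a positive constant on a neighborhood of $0$.
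\end{assumption}

\subsection{Transformer Architecture}
Put $(x_{n+1},y_{n+1})=(x,0)$ and $\theta_i=\frac{i\pi}{2(n+1)}$. As in \citep{Hsu}, token $\h_i$ has entries $x_i,y_i,\cos\theta_i,\sin\theta_i,1$, padded with zeros.

\begin{defn}[Layers and Blocks]
An \emph{attention layer} with $H$ heads is the map
\[
\h_i\mapsto \h_i+\frac1n\sum_{k=1}^H\sum_{j=1}^{n+1}V_k\h_j\,\langle K_k\h_j,Q_k\h_i\rangle_+ .
\]
We call $V_k\h_j$ the \emph{value} and the inner product the \emph{score}. A \emph{block} is an attention layer followed by a residual, tokenwise ReLU feedforward network (FFN). The prediction is the label entry of the last token.
\end{defn}

This is the ReLU attention of \citep{Hsu}, with a factor $1/n$ taken out of the value matrices as in \citep{Bai}. The last layer in \citep{Hsu} is linear. We allow ReLU there as well; a linear head is the difference of two ReLU heads.

\begin{defn}[Length-Independent Networks]
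A network is \emph{length-independent} if its architecture and weights do not depend on $n$. It is \emph{consistent} if $\RR_n(G)\to0$.
\end{defn}

Since $\theta_{n+1}=\pi/2$, a single attention layer predicts
\begin{equation}\label{eq:layer}
G=\frac1n\sum_{i=1}^{n+1}\psi(x;x_i,y_i,\theta_i),\qquad
\psi(x;u,y,\theta)=\sum_{k=1}^H v_k\cdot(s_k)_+ .
\end{equation}
Here $v_k$ is affine in $(u,y,\cos\theta,\sin\theta)$, while $s_k$ is affine in these variables and separately affine in $x$. Every such choice occurs. The layer is \emph{position-free} if no $v_k$ or $s_k$ involves $\theta$. Its scores may still depend on the labels.

\section{Minimal Depth}\label{sec:depth}

\subsection{Realizing Regression with Two Layers}

\begin{thm}[Two Layers Suffice]\label{thm:two}
Under Assumptions~\ref{ass:approx} and~\ref{ass:inputs}, there is a length-independent network $G$ with two attention layers and no FFN such that
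\[
\RR_n(G)\le C\Big(\frac1n+\delta^2\Big)\qquad\text{for all }n\ge1,
\]
where $C$ depends only on $S$, $\D_X$ and $R_F$. The layers have at most $4(d+m)$ and $md+1$ heads, and the embedding dimension is $2d+m+5$. For polynomials this is $5(d+1)$ heads in total.
\end{thm}

The construction has three components. The full proof is in Appendix~\ref{app:two}.

\paragraph{Division.} Let $A$ and $B$ be linear functions of the token being updated. A head with value $\pi\sin\theta_j$ and score $A-B\cos\theta_j$ computes a Riemann sum of a Lipschitz function:
\begin{equation}\label{eq:quad}
\frac\pi n\sum_{j=1}^{n+1}\sin\theta_j\,(A-B\cos\theta_j)_+=J(A,B)+O\Big(\frac{|A|+|B|}n\Big),
\qquad J(A,B)=2\int_0^1(A-Bt)_+\,dt.
\end{equation}
We have $J(A,B)=A_+^2/B$ when $B>0$ and $A\le B$, and $J(A,0)=2A_+$.

\paragraph{Feature Representation.} Take distinct poles $c_k\ge2$ and put $N_j(x)=\prod_{k=1}^j(c_k-x)$. The first layer computes the functions $1/(c_k-x)$, and hence every $1/N_j$ by partial fractions. A second division gives $N_0,\dots,N_d$, which form a basis of $\Pi_d$.

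\paragraph{Estimating Coefficients.} The examples have the same distribution at every position. The sum that performs the second division can therefore also average the labels, and no third layer is needed.

\begin{rem}
For fixed $n$, a ReLU transformer is piecewise polynomial and each block at most triples the degree \citep{LLL}. Logarithmic depth is thus necessary for the exact features of \citep{Hsu}. Our features have error $O(1/n)$, which is below the sampling error.
\end{rem}

\subsection{A Lower Bound on Depth}

\begin{thm}[One Block Does Not Suffice]\label{thm:one}
Let $\D_X$ have density proportional to $e^{-u^2/2}$ on $X$. Let $S=\Pi_d$ with $d\ge3$, and suppose Assumption~\ref{ass:tasks} holds. No length-independent network with one block is consistent, whatever its number of heads, embedding dimension and FFN.
\end{thm}

So for $d\ge 3$, the least depth that handles every input distribution is exactly two. In the proof (Appendix~\ref{app:one}), we linearize the long-context output in the task and continue it analytically in the query. Every head grows at most quadratically, so their sum cannot be $x^3$.

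\section{Minimal Number of Heads}\label{sec:heads}

In this section $S=\Pi_d$ and $\D_X$ is uniform on $X$.

\subsection{Realizing Regression with One Layer}\label{sec:window}

\paragraph{Windows.} For $0<b\le1$, let
\[
W_b(x,u)=b^{-2}\big[(u-(1-b)x+b)_+-2(u-(1-b)x)_++(u-(1-b)x-b)_+\big].
\]
This is the triangular density with center $(1-b)x$ and half-width $b$. Its support lies in $X$ for every query, so
\begin{equation}\label{eq:window}
\int_XW_b(x,u)f(u)\,du=\int_{-1}^1f\big(x+b(t-x)\big)(1-|t|)\,dt.
\end{equation}

\paragraph{Extrapolation.} For $f\in\Pi_d$, the right side of \eqref{eq:window} is a polynomial in $b$ of degree at most $d$, with value $f(x)$ at $b=0$. A fixed combination $\K=\sum_jw_jW_{b_j}$ of $d+1$ windows therefore reproduces $f(x)$. The estimator
\begin{equation}\label{eq:est}
G=\frac2n\sum_{i=1}^ny_i\,\K(x,x_i)
\end{equation}
is a position-free layer with three heads per window. The query token contributes nothing to the sum in \eqref{eq:layer}, since its label is zero.

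\subsection{Error Bounds}

\begin{thm}[Three Heads per Degree]\label{thm:heads}\leavevmode
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=2pt]
\item Under Assumption~\ref{ass:approx}, there is a length-independent, position-free attention layer with $3d+3$ heads such that
\[
\RR_n(G)\le\frac{16(d+1)^2R_F^2}{3n}+\big(3+\log(d+1)\big)^2\delta^2 .
\]
\item Under Assumption~\ref{ass:tasks} with $d\ge6$, every consistent, length-independent, position-free attention layer has at least $3d-3$ heads.
\end{enumerate}
\end{thm}

\begin{rem}
The approximation bound of \citep{Hsu} contains the factor $\|\Sigma^{-1}\|^2$ for the monomial basis. This is at least $16^{d-1}$, because the monic Chebyshev polynomial is bounded by $2^{1-d}$. The bound in (i) is quadratic in $d$, and the embedding dimension is five.
\end{rem}

With fewer heads, one can still reduce the bias by shrinking the windows as $n$ grows. The next result shows that no choice of weights recovers the rate $1/n$ when $H\le(d-4)/3$.

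\begin{thm}[Rates with Few Heads]\label{thm:rate}
Suppose Assumption~\ref{ass:tasks} holds and $3\le H\le(d-4)/3$. Let $\RR_n^*(H)$ be the infimum of $\RR_n$ over all position-free attention layers with $H$ heads and arbitrary real weights. Then
\[
c\,n^{-1+\frac1{6H+9}}\le\RR_n^*(H)\le C\,n^{-1+\frac1{2\lfloor H/3\rfloor+1}}\qquad\text{for all }n\ge1,
\]
where $c$ and $C$ depend only on $d$ and $\D_F$.
\end{thm}

The lower bound holds for each network, so it applies to every training method and every training set size.

\subsection{Proof Sketch of Theorem~\ref{thm:heads}(ii)}
We first show that the nonlinear parts of heads with label-dependent scores must cancel one another. After two derivatives in the query, the only heads that matter switch on along lines $u=\lambda x+\sigma$. We regard each one as a point $(\lambda,\sigma)$ in the plane. Consistency then gives a formula
\[
\sum_zc_zP(z)=\partial_\sigma^2P(1,0)\qquad\text{for all }P\text{ of degree at most }d.
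\]
Apart from a case involving the line $\lambda=1$, which we treat using the boundary of $X$, fewer than $3d-3$ such points must lie on a conic. The equation of that conic produces a polynomial that violates the formula. The points of our construction, $(1-b_j,0)$ and $(1-b_j,\pm b_j)$, lie on three lines, which form a cubic. Full proofs of Theorems~\ref{thm:heads} and~\ref{thm:rate} are in Appendix~\ref{app:heads}.

\section{Splines and Pre-Training}\label{sec:splines}

Theorem~\ref{thm:two} covers splines of every degree. For a single layer, linear splines behave differently from all others.

\begin{prop}[Splines with One Layer]\label{prop:spline}\leavevmode
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=2pt]
\item Let $d=1$, let $\mathbf b$ be the vector of B-splines, and suppose Assumption~\ref{ass:inputs} holds. A length-independent, position-free layer with $2(m+1)^2$ heads outputs $\frac1n\sum_{i\le n}y_i\mathbf b(x_i)^T\Sigma^{-1}\mathbf b(x)$. This is exactly the output of the two-layer spline network of \citep{Hsu}.
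\item Let $d\ge2$ and $m\ge d+1$, let $\D_X$ be uniform, and suppose Assumption~\ref{ass:tasks} holds. No length-independent, position-free attention layer is consistent.
\end{enumerate}
\end{prop}

The generalization bound of \citep{Hsu} for $L$ training prompts contains a term of order $\sqrt{n\log(nL)/L}$. Length-independent networks remove its dependence on $n$.

\begin{cor}[Generalization Error]\label{cor:gen}
Suppose Assumptions~\ref{ass:approx} and~\ref{ass:inputs} hold. Consider the architecture of Theorem~\ref{thm:two}, with weights bounded by a sufficiently large constant and predictions clipped to $[-R_F,R_F]$. An empirical risk minimizer $\widehat G$ over $L\ge2$ independent prompts satisfies
\[
\E\,\RR_n(\widehat G)\le C\Big(\frac1n+\delta^2+\sqrt{\frac{\log L}L}\Big).
\]
\end{cor}

Both statements are proved in Appendix~\ref{app:splines}.

\section{Conclusion}
With one set of weights for all context lengths, in-context polynomial regression needs exactly two layers in general. For uniform inputs one layer is enough, and a position-free layer needs $3d+O(1)$ heads. Our lower bounds on heads do not cover layers that use position or are followed by an FFN. For weights that depend on $n$, we locate the threshold for the rate $1/n$ only between $(d-4)/3$ and $3d+3$. We have not optimized the constant in Theorem~\ref{thm:two}, and we do not address whether gradient training finds these networks.

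\appendix

\section{Relevant Lemmas}

We use two published results. The first is \citep[Lemma~2.5]{LP}; see also \citep[Theorem~3.1]{Picoco}.

\begin{lemma}[Small Cayley--Bacharach Sets]\label{lem:CB}
Let $r\ge1$ and let $Y\subset\mathbb C^2$ be finite. Suppose that every polynomial of degree at most $r$ that vanishes at all but one point of $Y$ also vanishes at the remaining point. If $|Y|\le3r-1$, then some nonzero polynomial of degree at most $2$ vanishes on $Y$.
\end{lemma}

The second combines the monotonicity and uniform finiteness theorems \citep[Chapter~3]{vdD}.

\begin{lemma}[Uniform Monotonicity]\label{lem:mono}
Let $F\colon\R^a\times\R\to\R$ be semialgebraic. There is $N$ such that, for every $\omega\in\R^a$, the real line splits into at most $N$ points and intervals on each of which $F(\omega,\cdot)$ is weakly monotone.
\end{lemma}

The next lemma turns consistency into an identity. For a one-block network, let $\h(x)$ be the query token, and let $\Psi$ be the residual FFN followed by the readout. Let $\boldsymbol\psi$ be defined like $\psi$ in \eqref{eq:layer}, with the full vector values.

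\begin{lemma}[Long-Context Limit]\label{lem:limit}
Suppose $\D_X$ has a positive density and Assumption~\ref{ass:tasks} holds. A consistent, length-independent network with one block satisfies
\[
\Psi\Big(\h(x)+\frac2\pi\int_0^{\pi/2}\!\!\int_X\boldsymbol\psi(x;u,f(u),\theta)\,d\D_X(u)\,d\theta\Big)=f(x)
\]
for all $x\in X$ and all $f$ in a neighborhood of $0$ in $S$.
\end{lemma}

\begin{proof}
Given $x$ and $f$, the attention output is an average of independent bounded terms whose means form a Riemann sum. Hence the prediction converges in probability to the left side. By Fatou's lemma, the two sides agree for almost every $(x,f)$ with $f$ near $0$. Both sides are continuous in $(x,f)$.
\end{proof}

\section{Proofs for Section~\ref{sec:depth}}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

\textbf{Choice of poles.} Suppose $p\in S$ satisfies $\int p(u)(c-u)^{-1}d\D_X(u)=0$ for all $c\ge2$. Expanding in $1/c$ shows that all moments of the measure $p\,d\D_X$ vanish. This measure is then zero, so $p=0$ by Assumption~\ref{ass:inputs}. We can therefore choose distinct $c_1,\dots,c_{d+m}\ge2$ such that the functionals
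\[
\ell_k(f)=\int\frac{f(u)}{c_k-u}\,d\D_X(u)
\]
form a basis of the dual of $S$. Let $\varphi_k\in S$ be the dual basis. Then $\mathcal Pf=\sum_k\ell_k(f)\varphi_k$ is a projection onto $S$ that is bounded in the supremum norm. Thus $\|\mathcal Pf-f\|_\infty\le C\delta$ for every task.

\textbf{First layer.} Put $M=R_F+1$. For each $k$, use four heads of the form \eqref{eq:quad}, which at token $i$ have
\[
B=2M(c_k-x_i),\qquad A\in\{M,\ M+y_i,\ M+\sin\theta_i,\ M+y_i+\sin\theta_i\}.
\]
In each case $0<A\le B$, so the head computes $A^2/B+O(1/n)$. The first head gives a multiple of $1/(c_k-x_i)$. The combination with signs $+,-,-,+$ gives a multiple of
\[
z_{k,i}=\frac{y_i\sin\theta_i}{c_k-x_i}.
\]
A value matrix can write any multiple of its head's output into each row. By partial fractions, $1/N_j(x_i)$ is a fixed combination of the $1/(c_k-x_i)$ for $1\le j\le d$. After this layer, token $i$ therefore holds all $1/N_j(x_i)$ and all $z_{k,i}$ in $2d+m$ new rows, with error $O(1/n)$ uniformly over prompts. The constant row supplies $1/N_0=1$.

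\textbf{Second layer.} Choose $a>0$ with $2a\le1/N_j$ on $X$ for $0\le j\le d$. For an interior knot $t$ and $x\in X$,
\[
J(a,1/N_j)=a^2N_j,\qquad J\big(a(x-t),1/N_j\big)=a^2(x-t)_+^2N_j,\qquad J(x-t,0)=2(x-t)_+ .
\]
The space $S$ is spanned by $\Pi_d$ and the functions $(x-t)_+^d$. The first family spans $\Pi_d$. If $d\ge2$, then $(x-t)_+^d$ is a combination of the second family with $j\le d-2$. If $d=1$, it is given by the third. Hence
\[
\varphi_k(x)=\sum_\nu\beta_{k\nu}J\big(A_\nu(x),B_\nu(x)\big)
\]
with at most $md+1$ pairs $(A_\nu,B_\nu)$. Up to $O(1/n)$, each pair is linear in the updated query token.

Give head $\nu$ the score $A_\nu(x)-B_\nu(x)\cos\theta_i$ and the value $\pi\sum_k\beta_{k\nu}z_{k,i}$, written to the label row. All entries are bounded independently of $n$, so the errors of the first layer change the output by $O(1/n)$. The prediction is
\[
G=\frac\pi n\sum_{i=1}^n\sum_{k,\nu}\beta_{k\nu}\frac{f(x_i)}{c_k-x_i}\sin\theta_i\,\big(A_\nu(x)-B_\nu(x)\cos\theta_i\big)_++O(1/n).
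\]
Given $x$ and $f$, the terms indexed by $i$ are independent and bounded, so the main term has variance $O(1/n)$. By \eqref{eq:quad}, its mean is $\mathcal Pf(x)+O(1/n)$. The risk bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

\textbf{Linearization.} Suppose a consistent block exists, and apply Lemma~\ref{lem:limit} to $f(u)=\eps u^3$. At each point, $\Psi$ agrees with one of finitely many affine maps. For each $x$, one of these maps gives the value $\eps x^3$ along a sequence $\eps\downarrow0$, and by continuity also at $\eps=0$. The same map does so for uncountably many $x$. Absorb its linear part and all normalizing constants into the values, and take the right derivative at $\eps=0$. For uncountably many $x$ we obtain
\begin{equation}\label{eq:cubic}
x^3=\sum_{k=1}^HT_k(x),\qquad
T_k(x)=\frac{d}{d\eps}\Big|_{0^+}\int_0^{\pi/2}\!\!\int_{-1}^1\big[v_k\,(s_k)_+\big]_{y=\eps u^3}\,e^{-u^2/2}\,du\,d\theta .
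\end{equation}

Call an analytic germ \emph{tame} if it continues along every path avoiding some finite subset of $\mathbb C$, and every continuation to a ray $(R,\infty)$ is $O(x^2)$. Sums of tame germs are tame, and $x^3$ is not. We show that each $T_k$ has a tame germ at all but finitely many points. Some accumulation point of the set where \eqref{eq:cubic} holds is not exceptional, so the identity theorem then gives a contradiction.

\textbf{A formula for one head.} Drop the index $k$. At $y=0$, write
\[
s=a_0+a_1u+a_2\cos\theta+a_3\sin\theta,
\]
where the $a_j$ are affine in $x$. If all four vanish identically, the score is $y$ times an affine function of $x$. Then $T$ is piecewise affine, and we are done. Otherwise $\{s=0\}$ is a null set for all but at most one $x$, and dominated convergence gives
\[
T(x)=\int_0^{\pi/2}\!\!\int_{-1}^1(\kappa_0+\kappa_1u)\,\one[s>0]\,u^3e^{-u^2/2}\,du\,d\theta,
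\qquad \kappa_0+\kappa_1u=\partial_y(vs)|_{y=0}.
\]
Here $\kappa_1$ is affine in $x$, and $\kappa_0$ is affine in $x$ and separately in $(\cos\theta,\sin\theta)$.

Cut $[0,\pi/2]$ at the angles where $s$ vanishes for $u=1$ or $u=-1$. Make no cuts if $a_2\equiv a_3\equiv0$. Between cuts, $\{u\in X:s>0\}$ is empty or is an interval with endpoints among $\pm1$ and
\[
g(x,\theta)=-(a_0+a_2\cos\theta+a_3\sin\theta)/a_1 .
\]
The last endpoint occurs only if $a_1\not\equiv0$. At a cut, $z=e^{i\theta}$ solves
\begin{equation}\label{eq:z}
(a_2-ia_3)z^2+2(a_0\pm a_1)z+(a_2+ia_3)=0,
\end{equation}
so $z$ is a nonzero algebraic function of $x$. Near any $x$ outside a finite set, the cuts are therefore analytic and the pattern of endpoints is constant. There $T$ is a finite signed sum of terms
\begin{equation}\label{eq:term}
\int_{\theta'(x)}^{\theta''(x)}\big[\kappa_0M_0(\xi)+\kappa_1M_1(\xi)\big]\,d\theta,
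\qquad M_j(t)=\int_0^tu^{3+j}e^{-u^2/2}\,du,
\end{equation}
where $\xi\in\{-1,1,g\}$ and each limit of integration is $0$, $\pi/2$ or a cut. The functions $M_j$ are entire. Hence the integrand is entire in $\theta$, and \eqref{eq:term} continues along every path that avoids finitely many points.

\textbf{Growth.} Let $x\to+\infty$ along the real axis. If there are cuts, then $|a_2\pm ia_3|$ is bounded below, and \eqref{eq:z} gives $|z|+|z|^{-1}=O(x)$. The argument of $z$ converges, by its Puiseux expansion. So each continued cut $\theta'$ has bounded real part and satisfies $e^{|\operatorname{Im}\theta'|}=O(x)$.

Write $a_2\cos\theta+a_3\sin\theta=r\cos(\theta-\phi)$ with $r>0$ and $\phi$ real. Its value at $\theta'$ is $-(a_0\pm a_1)$, which is real. Thus either $\theta'$ is real or $\sin(\operatorname{Re}\theta'-\phi)=0$. In both cases $r\cos(\theta-\phi)$ is real on the vertical segment from $\theta'$ to the real axis.

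Evaluate \eqref{eq:term} along the contour that runs vertically from $\theta'$ to the real axis, then along that axis, and then vertically to $\theta''$. On this contour $\xi$ is real, and $M_0,M_1$ are bounded on $\R$. The integrand is therefore $O(x)\,(1+|\cos\theta|+|\sin\theta|)$. The last factor has integral $O(x)$ along the contour. So \eqref{eq:term} is $O(x^2)$, and $T$ is tame. \qed

\section{Proofs for Section~\ref{sec:heads}}\label{app:heads}

\subsection{Upper Bounds in Theorems~\ref{thm:heads} and~\ref{thm:rate}}
For $r\ge1$, $0<\beta\le1$ and $1\le j\le r$, put
\[
\phi_j=\frac{(2j-1)\pi}{4r},\qquad b_j=\beta\sin^2\phi_j,\qquad w_j=\frac{(-1)^{j-1}}r\cot\phi_j .
\]
The points $1-2b_j/\beta=\cos2\phi_j$ are the zeros of the Chebyshev polynomial of degree $r$, and the $w_j$ are their Lagrange weights at $1$. Hence $\sum_jw_jq(b_j)=q(0)$ for all $q\in\Pi_{r-1}$. On $(0,\pi/2)$ we have $\cot\phi\le1/\phi$ and $\cos\phi/\sin^2\phi\le1/\phi^2$. These give
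\[
\sum_j|w_j|\le\frac4\pi\sum_{j=1}^r\frac1{2j-1}\le2+\log r,\qquad
\sum_j\frac{|w_j|}{\sqrt{b_j}}\le\frac{16r}{\pi^2\sqrt\beta}\sum_{j=1}^\infty\frac1{(2j-1)^2}=\frac{2r}{\sqrt\beta}.
\]
Since $\int W_b^2\,du=2/(3b)$, the triangle inequality gives $\int\K^2\,du\le8r^2/(3\beta)$. Given $x$ and $f$, the estimator \eqref{eq:est} has mean $\int_X\K f\,du$ and variance at most
\[
\frac{2R_F^2}n\int\K^2\,du\le\frac{16r^2R_F^2}{3n\beta}.
\]

For Theorem~\ref{thm:heads}(i), take $r=d+1$ and $\beta=1$. By \eqref{eq:window}, $\K$ reproduces $\Pi_d$. The bias is then at most $(1+\sum_j|w_j|)\delta\le(3+\log r)\delta$.

For Theorem~\ref{thm:rate}, take $r=\lfloor H/3\rfloor$. The polynomial in $b$ given by \eqref{eq:window} has bounded coefficients, and its terms of degrees $1,\dots,r-1$ cancel. The bias is thus $O(\beta^r)$. The choice $\beta=n^{-1/(2r+1)}$ gives the upper bound. \qed

\subsection{An Identity Satisfied by Consistent Layers}

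\begin{lemma}[Second Derivative Identity]\label{lem:identity}
Let $d\ge2$ and $m\ge1$, let $\D_X$ be uniform, and suppose Assumption~\ref{ass:tasks} holds. Suppose a length-independent, position-free attention layer with $H$ heads is consistent. Then there are at most $H$ constants $c_k$ and nonconstant ratios $g_k=-A_k/\Gamma_k$ of affine functions such that
\begin{equation}\label{eq:identity}
p''(x)=\sum_k\frac{c_k}{|\Gamma_k(x)|^3}\,p(g_k(x))\,\one\big[|g_k(x)|<1\big]
\end{equation}
for all $p\in S$ and all but finitely many $x\in(-1,1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limit}, for all $x\in X$ and all $f\in S$ near $0$,
\begin{equation}\label{eq:mean}
\frac12\int_{-1}^1\psi(x;u,f(u))\,du=f(x).
\end{equation}

\textbf{Label-dependent heads.} Call head $k$ label-dependent if $\partial_ys_k\not\equiv0$. Choose a small constant $y_0$ such that, for each such head, neither of the functions $x\mapsto s_k(x;\pm1,y_0)$ vanishes identically. This excludes finitely many values of $y_0$. Discard the finitely many $x$ at which $s_k(x;\pm1,y_0)$ or $\partial_ys_k$ vanishes for one of these heads, and fix a remaining $x$.

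The zero set of each label-dependent score is now a line in the $(u,y)$-plane. It either misses the segment $X\times\{y_0\}$ or crosses it at one interior point. A crossing line has an equation
\[
\ell(u,y)=u-u_\ell-\beta_\ell(y-y_0)=0,\qquad |u_\ell|<1,\quad\beta_\ell\ne0 .
\]
Write $s_+=(s+|s|)/2$. Summed over the heads with zero line $\ell$, the terms $v_k|s_k|/2$ equal $q_\ell|\ell|$ for some affine function $q_\ell(u,y)$. We claim that $q_\ell=0$.

Fix $z\in\R$ such that the numbers $\beta_\ell(u_\ell-z)$ are nonzero and distinct for distinct crossing lines. This excludes finitely many $z$. Insert $f_\eps(u)=y_0+\eps(u-z)^2$ into \eqref{eq:mean}. The roots of $\ell(u,f_\eps(u))$ are
\[
u_\pm=z+\frac{1\pm\sqrt{D_\ell}}{2\beta_\ell\eps},\qquad D_\ell=1-4\beta_\ell(u_\ell-z)\eps .
\]
For small $\eps\ne0$, only $u_-$ lies in $X$. Let $F(u,\eps)$ be a polynomial antiderivative in $u$ of $(q_\ell\ell)(u,f_\eps(u))$, and put $I_\ell(\eps)=F(u_+,\eps)-F(u_-,\eps)$. Then
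\[
\int_{-1}^1(q_\ell|\ell|)(u,f_\eps(u))\,du=F(1,\eps)+F(-1,\eps)-\big[F(u_+,\eps)+F(u_-,\eps)\big]+I_\ell(\eps).
\]
The bracket is rational in $\eps$, and $I_\ell$ is a rational function times $\sqrt{D_\ell}$. All other terms of \eqref{eq:mean} are polynomial in $\eps$ for small $\eps$. So $\sum_\ell I_\ell$ is rational. Continuation around the zero of $D_\ell$ changes the sign of $I_\ell$ and fixes the other terms. Hence $I_\ell\equiv0$.

Thus $q_\ell\ell$ has integral zero along the parabola between $u_-$ and $u_+$, for every real $\eps\neq0$ with $D_\ell>0$. Since $\ell$ has one sign on this arc, $q_\ell$ vanishes somewhere on it. As $D_\ell\downarrow0$, the arc shrinks to the point of the line $\ell=0$ with abscissa $2u_\ell-z$. Varying $z$ shows that $q_\ell$ vanishes on the line, so $q_\ell=\kappa\ell$ for a constant $\kappa$. Then $I_\ell=\kappa\int_{u_-}^{u_+}\ell^2\,du$, which forces $\kappa=0$. This proves the claim.

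Near the segment, the label-dependent heads therefore sum to $\sum_k\eta_kv_ks_k$, where $\eta_k\in\{0,\frac12,1\}$ is determined by the signs of $s_k(x;\pm1,y_0)$. These signs are piecewise constant in $x$. Differentiating \eqref{eq:mean} at the constant function $y_0$ in the direction $p$ gives, off a finite set,
\begin{equation}\label{eq:linear}
p(x)=\sum_{k:\ \partial_ys_k\equiv0}\frac{\partial_yv_k}2\int_{-1}^1s_k(x;u)_+\,p(u)\,du+(\text{a piecewise affine function of }x).
\end{equation}

\textbf{The remaining heads.} Write such a score as $s=A(x)+\Gamma(x)u$, and let $\Delta=A'\Gamma-A\Gamma'$, a constant. If $\Delta=0$, then $s$ is an affine function of $x$ times an affine function of $u$. Its integral in \eqref{eq:linear} is then piecewise affine in $x$.

If $\Delta\neq0$, the root $g=-A/\Gamma$ is nonconstant, with $g'=-\Delta/\Gamma^2$. Where $|g|>1$, the integral is locally affine in $x$. Where $|g|<1$, Leibniz's rule and the identity $\partial_xs|_{u=g}=-\Gamma g'$ show that its second derivative is
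\[
|\Gamma|\,(g')^2\,p(g)=\Delta^2|\Gamma|^{-3}p(g).
\]
Differentiating \eqref{eq:linear} twice now gives \eqref{eq:identity}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:heads}(ii)}

\textbf{Reduction to points in the plane.} Consider an interval on which the indicators and the signs of the $\Gamma_k$ in \eqref{eq:identity} are constant. There \eqref{eq:identity} is an identity of rational functions. The terms with $\Gamma_k$ nonconstant tend to zero at infinity, and all other terms are polynomials. The former terms therefore sum to zero and can be deleted.

The remaining $g_k$ have the form $\lambda x+\sigma$ with $\lambda\ne0$. Merge equal ones and discard zero coefficients. We obtain a set $Z$ of at most $H$ points $z=(\lambda,\sigma)$ with coefficients $c_z\ne0$. Put
\[
Z(x)=\{z\in Z:|\lambda x+\sigma|<1\}.
\]
For all but finitely many $x\in(-1,1)$, we have $\sum_{z\in Z(x)}c_zp(\lambda t+\sigma)=p''(t)$ identically in $t$, for every $p\in\Pi_d$. The coefficients in $t$ of $(\lambda t+\sigma)^j$, for $j\le d$, span all polynomials in $(\lambda,\sigma)$ of degree at most $d$. Hence
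\begin{equation}\label{eq:cubature}
\sum_{z\in Z(x)}c_zP(z)=\partial_\sigma^2P(1,0)\qquad\text{for all }P\in\mathbb C[\lambda,\sigma]\text{ with }\deg P\le d .
\end{equation}
Fix one such $x$. Call a point $(1,\sigma)$ with $\sigma\neq0$ a \emph{shift}.

\textbf{Case 1: $Z(x)$ contains at least three shifts.} Let $z_0=(1,\sigma_0)$ be one of them. Then $0<|\sigma_0|<2$, so $x_0=\operatorname{sign}(\sigma_0)-\sigma_0$ lies in $(-1,1)$. Subtract the instances of \eqref{eq:cubature} just to the left and just to the right of $x_0$. The points whose membership changes are exactly those on the parallel lines $\lambda x_0+\sigma=\pm1$. Let $\Lambda$ be the one through $z_0$, and $\Lambda'$ the other. We obtain
\[
\sum_{z\in Z\cap(\Lambda\cup\Lambda')}\pm c_zP(z)=0\qquad\text{whenever }\deg P\le d .
\]
Suppose $|Z\cap\Lambda|\le d$. For each point of $Z\cap\Lambda$ other than $z_0$, choose a line through it that misses $z_0$. The product of their equations with that of $\Lambda'$ has degree at most $d$, and it forces $c_{z_0}=0$. This is impossible, so $|Z\cap\Lambda|\ge d+1$.

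The line $\Lambda$ meets $\{\lambda=1\}$ only at $z_0$. Three shifts thus give three distinct lines, and $H\ge|Z|\ge3(d+1)-3=3d$.

\textbf{Case 2: $Z(x)$ contains at most two shifts.} Let $Y=\{z\in Z(x):\lambda\ne1\}$. Applying \eqref{eq:cubature} to $(\lambda-1)P$ gives
\[
\sum_{z\in Y}c_z(\lambda-1)P(z)=0\qquad\text{whenever }\deg P\le d-1 .
\]
All coefficients are nonzero, so $Y$ has the property in Lemma~\ref{lem:CB} with $r=d-1$. Suppose $|Y|\le3d-4$. Then a nonzero polynomial $P_0$ of degree at most $2$ vanishes on $Y$. Since $Y$ avoids $\{\lambda=1\}$, we may remove any factors $\lambda-1$ from $P_0$. Then $P_0(1,\sigma)$ is nonzero and vanishes at $\sigma=0$ to some order $e\le2$. Put
\[
P=P_0\cdot\sigma^{2-e}\prod_{\text{shifts }(1,\sigma_0)\in Z(x)}(\sigma-\sigma_0).
\]
This polynomial has degree at most $6\le d$ and vanishes on $Z(x)$. But $P(1,\sigma)$ has a zero of order exactly two at $0$, so $\partial_\sigma^2P(1,0)\ne0$. This contradicts \eqref{eq:cubature}. Hence $H\ge|Y|\ge3d-3$. \qed

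\subsection{Lower Bound in Theorem~\ref{thm:rate}}
All constants here depend only on $d$ and $\D_F$, and not on the weights. Identify $f\in\Pi_d$ with its monomial coefficients, and let $\partial_j$ be the derivative in the coefficient of $u^j$.

Fix $x\in[-\frac12,\frac12]$. Absorb the query token's own term into $\psi$ as an additive constant, so that $G=\frac1n\sum_{i\le n}\psi(x_i,y_i)$. Define
\[
\Phi(f)=\frac12\int_X\psi(u,f(u))\,du,\qquad V(f)=\frac12\int_X\psi(u,f(u))^2\,du,\qquad E(f)=\Phi(f)-f(x).
\]
The conditional risk is $\rho(f)=E^2+(V-\Phi^2)/n$. For bounded $f$, it follows that $E^2\le\rho$ and $V\le C(1+n\rho)$.

\textbf{A kernel with few sign changes.} Fix $H+1$ small cubes in the neighborhood from Assumption~\ref{ass:tasks}, with two properties. First, $f''>0$ on $X$ for every $f$ in a cube. Second, the sets of slopes $f'(u)$, $u\in X$, arising from different cubes are disjoint. Cubes centered at $\eta u^2+\gamma_iu$, with distinct small $\gamma_i$ and much smaller $\eta>0$, have both properties.

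Each score has at most one zero line in the $(u,y)$-plane. So one cube $\Omega$ has none of the slopes of these lines in its set of slopes. For $f\in\Omega$, each nonconstant score is strictly monotone along the graph of $f$. Hence
\[
\K_f(u)=\partial_y\psi(u,f(u))
\]
exists off at most $H$ points, and between them it is a linear combination of $1$, $u$ and $f(u)$. By strict convexity, such a combination has at most two zeros or vanishes identically. Thus at most $H+2(H+1)=3H+2$ points cut $X$ into intervals on each of which $\K_f\ge0$ or $\K_f\le0$.

\textbf{Choice of a task.} Let $\eps>0$ be any upper bound for the Lebesgue average of $\rho$ over $\Omega$. For $0<b\le\frac12$ and $0\le j\le d$, put
\[
I=(x-b,x+b),\qquad M_j(f)=\int_I\psi(u,f(u))\Big(\frac{u-x}b\Big)^jdu .
\]
The set $\Omega'=\{f\in\Omega:\rho\le2\eps\}$ has at least half the volume of $\Omega$. On it, $|E|\le\sqrt{2\eps}$, and Cauchy--Schwarz gives $|M_j|\le C\sqrt{b(1+n\eps)}$.

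The functions $E$ and $M_j$ are $C^1$ on $\Omega$, by differentiation under the integral. They are obtained by evaluating polynomial antiderivatives at the ends of the intervals and at the zeros of the scores. So they are semialgebraic jointly in the weights, $x$, $b$ and $f$. By Lemma~\ref{lem:mono}, each has a bounded number of monotone pieces along every coordinate line. If $F$ is monotone on an interval, the integral of $|F'|\,\one[|F|\le A]$ over it is at most $2A$. Fubini's theorem therefore gives
\[
\int_{\Omega'}\sum_{j=0}^d\bigg(\frac{|\partial_jE|}{\sqrt\eps}+\frac{|\partial_0M_j|}{\sqrt{b(1+n\eps)}}\bigg)\,df\le C .
\]
Fix $f\in\Omega'$ at which the integrand is at most its mean over $\Omega'$. By the equivalence of norms on $\Pi_d$, every $p\in\Pi_d$ satisfies
\begin{equation}\label{eq:twobounds}
\Big|\frac12\int_X\K_fp\,du-p(x)\Big|\le C\sqrt\eps\,\|p\|_\infty,\qquad
\Big|\int_I\K_fp\,du\Big|\le C\sqrt{b(1+n\eps)}\,\sup_I|p| .
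\end{equation}

\textbf{A test polynomial.} There is a signed product of at most $3H+2$ factors $u-z_i$ whose product with $\K_f$ is nonpositive almost everywhere. Move each root that lies in $I$ to $x+b$. This does not change the signs outside $\bar I$. If the value at $x$ is now negative, multiply by $(u-x)^2-b^2$. After dividing by the value at $x$, we obtain
\[
p(u)=\prod_i\frac{u-z_i}{x-z_i},\qquad |x-z_i|\ge b,
\]
with at most $D=3H+4\le d$ factors, such that $\K_fp\le0$ almost everywhere on $X\setminus I$. Each factor is bounded by $1+|u-x|/b$. Hence $\sup_I|p|\le2^D$ and $\|p\|_\infty\le(2/b)^D$. By \eqref{eq:twobounds},
\[
1=p(x)\le C\sqrt b+C\sqrt\eps\,\big(\sqrt{nb}+b^{-D}\big).
\]
Take $b=b_0n^{-1/(2D+1)}$, with $b_0$ small enough that $C\sqrt{b}\le\frac12$. Then $\eps\ge c\,n^{-1+1/(2D+1)}$, and $2D+1=6H+9$. The density of $\D_F$ is bounded below on every cube, and $x\in[-\frac12,\frac12]$ with probability $\frac12$. The lower bound on $\RR_n$ follows. \qed

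\section{Proofs for Section~\ref{sec:splines}}\label{app:splines}

\subsection{Proof of Proposition~\ref{prop:spline}}
(i) The functions $|x-t_j|$, $0\le j\le m$, form a basis of the linear splines on $X$. Hence $\mathbf b(u)^T\Sigma^{-1}\mathbf b(x)$ is a combination of the $(m+1)^2$ products $|x-t_j||u-t_k|$. Each product equals $s_++(-s)_+$ for the score $s=(x-t_j)(u-t_k)$. Two heads with values proportional to $y$ realize each term.

(ii) Suppose a consistent layer exists. Since $m\ge d+1$, there is a B-spline $p\in S$ whose extension by zero is $C^{d-1}$ on $\R$. For this $p$, the indicators in \eqref{eq:identity} can be dropped. Each term vanishes near a zero of $\Gamma_k$, where $|g_k|>1$. The right side of \eqref{eq:identity} is therefore $C^{d-1}$ on $(-1,1)$. Since $p'$ is absolutely continuous, $p$ is $C^{d+1}$ there. But its $d$-th derivative jumps at an interior knot, a contradiction. \qed

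\subsection{Proof of Corollary~\ref{cor:gen}}
Since $(n+1)/n\le2$, bounded weights give activations bounded independently of $n$. For the same reason, the prediction is Lipschitz in the weights with a constant independent of $n$ and of the prompt. The loss class thus has a $1/L$-net in the supremum norm whose size has logarithm $O(\log L)$. The losses lie in $[0,4R_F^2]$. By Hoeffding's inequality and a union bound, the expected largest gap between empirical and population risk is $O(\sqrt{\log L/L})$.

The risk of $\widehat G$ exceeds the least risk in the class by at most twice this gap. The class contains the clipped network of Theorem~\ref{thm:two}, and clipping does not increase its risk. \qed

\end{document}
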